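\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\begin{document}

\title{Optimal control of a heroin epidemic model:\\
existence and characterization from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The heroin epidemic model of Sowndarrajan, Shangerganesh, Debbouche and
Torres is considered, with preventive information and treatment as bounded
measurable controls. Those authors showed that an optimal control exists and
expressed it through the state and adjoint variables, by invoking a general
existence theorem and Pontryagin's maximum principle. We give a short,
self-contained proof of both results in their original setting: a fixed
finite horizon, positive initial data and positive cost weights. One Taylor
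expansion shows that a nearly optimal control nearly satisfies the
optimality formula. The characterization is the exact case of this
inequality, and existence follows from it by the Arzel\`a--Ascoli theorem.
The proof uses no weak convergence, no linearized state equation, and
neither Pontryagin's nor Ekeland's principle.
\end{abstract}

\noindent\textbf{Keywords:} heroin epidemic model; optimal control;
existence; necessary optimality conditions.

\smallskip
\noindent\textbf{AMS classification:} 49J15; 49K15; 92D30.


\section{Introduction}

Heroin use spreads through social contact, so it can be studied with the
compartmental models of epidemiology. Prevention and treatment can both slow
the spread, but both are costly. Deciding how much of each to provide over
time is a problem of optimal control.

White and Comiskey \cite{White} modeled a population of susceptible
individuals, untreated users and users in treatment; see also Mulone and
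Straughan \cite{Mulone}. In \cite{Mushayabasa}, Mushayabasa and Tapedzesa
study optimal interventions against illicit drug use. Sowndarrajan,
Shangerganesh, Debbouche and Torres \cite{SSDT} extend the model of
\cite{White} with an educated class and an information variable. Their main
result has two parts: an optimal pair of controls exists
\cite[Theorem~4.1]{SSDT}, and every optimal pair is given by an explicit
formula in the state and adjoint variables \cite[Theorem~4.2]{SSDT}. This
result is our subject. Their stability analysis is independent of it and is
not revisited here.

In \cite{SSDT}, the first part is deduced from a general existence theorem
and the second from Pontryagin's maximum principle \cite{Pontryagin}. The
usual direct proofs are divided in the same way, with weak compactness for
existence and a separate variational argument for the characterization; see,
e.g., \cite{Anita,Trelat}. Existence can also be obtained from approximate
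optimality conditions, by means of Ekeland's principle \cite{Ekeland}. Barbu
and Iannelli \cite{Barbu} do this for an age-structured population. Very
recently, Coron, Deng and Zhang \cite{Coron} proved existence in this way
under a Palais--Smale type condition. They verify that condition for a class
of problems with finitely many control values, using the relative
compactness of the state--adjoint pairs.

A second line of work is numerical. Mayne and Polak \cite{Mayne} improve a
control by using the pointwise minimizer of the Hamiltonian. Hale, Wardi,
Jaleel and Egerstedt \cite{Hale} move part of the way toward that minimizer,
much as in the Frank--Wolfe method \cite{Frank}, and prove a uniform descent
estimate for relaxed controls. In \cite{Katz}, Katz, Cal\`a Campana and
Giordano combine a descent estimate with the Arzel\`a--Ascoli theorem. For
control-affine problems with quadratic control cost, they show that a
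subsequence of their iterates converges weakly to a stationary control.

We take the descent step from \cite{Hale}, and we use the compactness of the
state--adjoint pairs as in \cite{Coron,Katz}. The formula for the increment
of the cost is classical and goes back to Rozonoer \cite{Rozonoer}. Our
contribution is to combine these ideas so that one estimate proves both
theorems. Any admissible control $u$ has a state and an adjoint, and
substituting them into the optimality formula gives a new control $\Phi(u)$.
A short step from $u$ toward $\Phi(u)$ cannot take the cost below its
infimum. This forces a nearly optimal $u$ to be close to $\Phi(u)$. Hence
optimal controls satisfy $u=\Phi(u)$, and minimizing sequences inherit
compactness from the range of $\Phi$.

Section~\ref{s2} recalls the model and bounds its solutions. In
Section~\ref{s3} we prove the estimate (cf.\ Lemma~\ref{lem:key}) and deduce
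existence (cf.\ Theorem~\ref{thm:ex}) and the characterization (cf.\
Theorem~\ref{thm:char}). Section~\ref{s4} compares the argument with the
usual ones.


\section{Mathematical model}
\label{s2}

Let $S$, $U_1$, $U_2$ and $E$ denote the susceptible individuals, the
untreated users, the users in treatment and the individuals in preventive
education, and let $Z$ be the density of information. The controls are the
intensity $u_1$ of the response to information and the treatment rate $u_2$.
The control system of \cite{SSDT} is
\begin{equation}
\label{ss}
\begin{cases}
\dot S=\Lambda-\beta_1SU_1-\mu S+\theta E-u_1\rho SZ,\\
\dot U_1=\beta_1SU_1-u_2U_1+\beta_2U_1U_2-(\mu+\delta_1)U_1,\\
\dot U_2=u_2U_1-\beta_2U_1U_2-(\mu+\delta_2)U_2,\\
\dot E=u_1\rho SZ-(\mu+\theta)E,\\
\dot Z=\dfrac{aU_1}{1+bU_1}-a_0Z.
\end{cases}
\end{equation}
We write it as $\dot x=F(x,u)$, where $x=(S,U_1,U_2,E,Z)$ and $u=(u_1,u_2)$.
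The map $F$ is smooth on the open set where $1+bU_1>0$.

Throughout the paper, the parameters in \eqref{ss} are nonnegative
constants, the initial state $x(0)$ is fixed and has positive components,
and $t_f$, $u_{1\max}$, $u_{2\max}$ are fixed positive numbers. The
admissible controls are
\[
U_{ad}=\{u:[0,t_f]\to\Omega \mid u \text{ is Lebesgue measurable}\},
\qquad \Omega=[0,u_{1\max}]\times[0,u_{2\max}].
\]
Solutions are absolutely continuous and satisfy their equations almost
everywhere. We use the basic existence theorem for differential equations in
the following form. If the right-hand side is measurable in $t$, and is
locally bounded and locally Lipschitz in $x$ uniformly in $t$, then there is
a unique maximal solution. This solution is defined on all of $[0,t_f]$ if
it stays in a compact subset of the domain.

The norms of $L^1(0,t_f)$ and $L^\infty(0,t_f)$ are $\|\cdot\|_1$ and
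$\|\cdot\|_\infty$. The letter $C$ denotes constants that depend only on the
data of the problem, and never on the controls.

\begin{Lem}
\label{lem:state}
There is a box $K=[0,R]^5$ such that, for every $u\in U_{ad}$, system
\eqref{ss} has a unique solution $x^u$ on $[0,t_f]$, and this solution takes
values in $K$. Moreover,
\begin{equation}
\label{lip}
\|x^v-x^u\|_\infty\le C\|v-u\|_1\qquad\text{for all } u,v\in U_{ad}.
\end{equation}
\end{Lem}

\begin{proof}
Suppose that some component of the maximal solution vanishes, and let $\tau$
be the first time this happens. On $[0,\tau]$ the solution is nonnegative
and bounded, and each negative term of the $i$th equation contains the
factor $x_i$. So $\dot x_i\ge -cx_i$ there for some $c$. This gives
$x_i(\tau)\ge x_i(0)e^{-c\tau}>0$ for every $i$, a contradiction.

The solution is therefore positive. With $N=S+U_1+U_2+E$, we get
$\dot N\le\Lambda$ and $\dot Z\le aN$. Hence the solution stays in a box $K$
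independent of $u$, and it exists on $[0,t_f]$. Since $F$ is Lipschitz on
$K\times\Omega$,
\[
|x^v(t)-x^u(t)|\le C\|v-u\|_1+C\int_0^t|x^v-x^u|\,ds,
\]
and Gronwall's inequality gives \eqref{lip}.
\end{proof}


\section{Optimal control model}
\label{s3}

We first state the problem and prove the estimate. The two theorems then
follow in a few lines each.

\subsection{The total cost functional}

Given weights $B_1,B_2,B_3>0$, the problem is to minimize
\begin{equation}
\label{cost}
J(u)=\int_0^{t_f}L(x^u,u)\,dt,
\qquad L(x,u)=B_1U_1+B_2u_1^4+B_3u_2^2,
\end{equation}
over $U_{ad}$. The three terms measure the burden of untreated use, the cost
of information and the cost of treatment. Put $m=\inf_{U_{ad}}J\ge0$. Since
$L$ is Lipschitz on $K\times\Omega$, estimate \eqref{lip} gives
\begin{equation}
\label{Jlip}
|J(v)-J(u)|\le C\|v-u\|_1\qquad\text{for all } u,v\in U_{ad}.
\end{equation}

\subsection{An estimate for all admissible controls}

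Let $H(x,u,\lambda)=L(x,u)+\lambda\cdot F(x,u)$ be the Hamiltonian. For any
$u\in U_{ad}$, optimal or not, define the adjoint $\lambda^u$ by
\begin{equation}
\label{adj}
\dot\lambda=-H_x(x^u,u,\lambda),\qquad \lambda(t_f)=0.
\end{equation}
This is a linear system whose coefficients and forcing term are bounded
independently of $u$. It has a unique solution on $[0,t_f]$, and
$\|\lambda^u\|_\infty\le C$ by Gronwall's inequality. Equations \eqref{ss}
and \eqref{adj} then bound the derivatives as well:
\begin{equation}
\label{bounds}
\|x^u\|_\infty+\|\lambda^u\|_\infty
+\|\dot x^u\|_\infty+\|\dot\lambda^u\|_\infty\le C.
\end{equation}

The derivatives of $H$ with respect to the controls are
\begin{equation}
\label{Hu}
H_{u_1}=4B_2(u_1^3-r_1^3),\qquad H_{u_2}=2B_3(u_2-r_2),
\end{equation}
where, with the real cube root,
\[
r_1=\left(\frac{\rho SZ(\lambda_1-\lambda_4)}{4B_2}\right)^{1/3},
\qquad
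r_2=\frac{(\lambda_2-\lambda_3)U_1}{2B_3}.
\]
Evaluate $r_1$ and $r_2$ along $(x^u,\lambda^u)$, and define the admissible
control $\Phi(u)=(w_1,w_2)$ by
\begin{equation}
\label{Phi}
w_i(t)=\min\{\max\{0,r_i(t)\},u_{i\max}\},\qquad i=1,2.
\end{equation}
We measure the distance from $u$ to $\Phi(u)$ by
\[
D(u)=\int_0^{t_f}\bigl[4B_2(u_1-w_1)^4+2B_3(u_2-w_2)^2\bigr]\,dt.
\]

\begin{Lem}
\label{lem:key}
There is a constant $C$ such that, for all $u\in U_{ad}$ and
$0<\varepsilon\le1$,
\begin{equation}
\label{key}
D(u)\le\frac{J(u)-m}{\varepsilon}+C\varepsilon.
\end{equation}
\end{Lem}

\begin{proof}
Let $w=\Phi(u)$ and $v=u+\varepsilon(w-u)\in U_{ad}$. Write $x=x^u$, $y=x^v$
and $\lambda=\lambda^u$. All derivatives of $H$ below are taken at
$(x,u,\lambda)$. By the definition of $H$,
\[
L(y,v)-L(x,u)=H(y,v,\lambda)-H(x,u,\lambda)-\lambda\cdot(\dot y-\dot x).
\]
Integrate, treating the last term by parts. The boundary terms vanish
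because $y(0)=x(0)$ and $\lambda(t_f)=0$, so \eqref{adj} gives
\[
J(v)-J(u)=\int_0^{t_f}
\bigl[H(y,v,\lambda)-H(x,u,\lambda)-H_x\cdot(y-x)\bigr]\,dt.
\]
By \eqref{lip}, $|y-x|+|v-u|\le C\varepsilon$. By \eqref{bounds}, the
Hessian of $H(\cdot,\cdot,\lambda(t))$ is bounded on the convex set
$K\times\Omega$, uniformly in $t$ and $u$. Taylor's formula therefore shows
that the integrand differs from $H_u\cdot(v-u)$ by at most $C\varepsilon^2$.
Hence
\begin{equation}
\label{descent}
m\le J(v)\le J(u)-\varepsilon\int_0^{t_f}H_u\cdot(u-w)\,dt+C\varepsilon^2.
\end{equation}

Now $w_i$ is the point of $[0,u_{i\max}]$ nearest to $r_i$, and $u_i$
belongs to this interval. So $w_i$ lies between $u_i$ and $r_i$, and
\begin{align*}
(u_1^3-r_1^3)(u_1-w_1)&\ge(u_1^3-w_1^3)(u_1-w_1)\ge(u_1-w_1)^4,\\
(u_2-r_2)(u_2-w_2)&\ge(u_2-w_2)^2.
\end{align*}
The first line uses $u_1^2+u_1w_1+w_1^2\ge(u_1-w_1)^2$, which holds because
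$u_1,w_1\ge0$. By \eqref{Hu}, the integral in \eqref{descent} is thus at
least $D(u)$. Rearranging gives \eqref{key}.
\end{proof}

\subsection{Existence of optimal control}

Applied to a minimizing sequence, the estimate yields
\cite[Theorem~4.1]{SSDT}.

\begin{Thm}
\label{thm:ex}
Under the assumptions of Section~\ref{s2}, and for $B_1,B_2,B_3>0$, the
functional \eqref{cost} attains its minimum over $U_{ad}$ at some pair
$u^*=(u_1^*,u_2^*)$.
\end{Thm}

\begin{proof}
Take $u^n\in U_{ad}$ with $J(u^n)\to m$. By \eqref{key},
$\limsup_n D(u^n)\le C\varepsilon$ for every $\varepsilon\in(0,1]$. So
$D(u^n)\to0$, and $\|u^n-\Phi(u^n)\|_1\to0$ by H\"older's inequality.

By \eqref{bounds} and the Arzel\`a--Ascoli theorem, we may pass to a
subsequence along which $(x^{u^n},\lambda^{u^n})$ converges uniformly. The
right-hand side of \eqref{Phi} is a continuous function of
$(x,\lambda)\in\mathbb R^{10}$, hence uniformly continuous on bounded sets.
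So $\Phi(u^n)$ converges uniformly to some $u^*$, which is admissible
because $\Omega$ is closed. Then $\|u^n-u^*\|_1\to0$, and $J(u^*)=m$ by
\eqref{Jlip}.
\end{proof}

\subsection{Characterization of optimal control functions}

Applied to a minimizer, the estimate yields \cite[Theorem~4.2]{SSDT}.

\begin{Thm}
\label{thm:char}
Under the same assumptions, let $u^*=(u_1^*,u_2^*)$ be any minimizer of
\eqref{cost} over $U_{ad}$, with state $(S^*,U_1^*,U_2^*,E^*,Z^*)$. Then
there is an absolutely continuous $\lambda:[0,t_f]\to\mathbb R^5$ that
solves
\begin{equation}
\label{as}
\begin{cases}
\dot\lambda_1=(\lambda_1-\lambda_2)\beta_1U_1^*
 +(\lambda_1-\lambda_4)u_1^*\rho Z^*+\mu\lambda_1,\\[1mm]
\dot\lambda_2=(\lambda_1-\lambda_2)\beta_1S^*
 +(\lambda_2-\lambda_3)(u_2^*-\beta_2U_2^*)+(\mu+\delta_1)\lambda_2
 -\dfrac{a\lambda_5}{(1+bU_1^*)^2}-B_1,\\[1mm]
\dot\lambda_3=(\lambda_3-\lambda_2)\beta_2U_1^*
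 +(\mu+\delta_2)\lambda_3,\\[1mm]
\dot\lambda_4=(\mu+\theta)\lambda_4-\theta\lambda_1,\\[1mm]
\dot\lambda_5=(\lambda_1-\lambda_4)u_1^*\rho S^*+a_0\lambda_5,
\end{cases}
\end{equation}
with $\lambda_i(t_f)=0$ for $i=1,\dots,5$, and such that, for almost every
$t\in[0,t_f]$,
\begin{equation}
\label{oc}
\begin{split}
u_1^*(t)&=\min\left\{\max\left\{0,
\left(\frac{\rho S^*(t)Z^*(t)\,(\lambda_1(t)-\lambda_4(t))}{4B_2}
\right)^{1/3}\right\},u_{1\max}\right\},\\
u_2^*(t)&=\min\left\{\max\left\{0,
\frac{(\lambda_2(t)-\lambda_3(t))\,U_1^*(t)}{2B_3}\right\},
u_{2\max}\right\}.
\end{split}
\end{equation}
\end{Thm}

\begin{proof}
Take $\lambda=\lambda^{u^*}$. System \eqref{as}, with its terminal
conditions, is \eqref{adj} written in components. Since $J(u^*)=m$,
inequality \eqref{key} gives $D(u^*)\le C\varepsilon$ for every
$\varepsilon\in(0,1]$. Hence $D(u^*)=0$. So $u^*=\Phi(u^*)$ almost
everywhere, which is \eqref{oc}.
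\end{proof}

\begin{Rem}
Changing a control on a null set affects neither its state, its adjoint nor
its cost. We may therefore replace $u^*$ by $\Phi(u^*)$. The optimal control
is then continuous, and \eqref{oc} holds for every $t$.
\end{Rem}

\begin{Rem}
The authors of \cite{SSDT} mention the possibility of singular controls on
arcs where $\lambda_1=\lambda_4$ or $\lambda_2=\lambda_3$. Such arcs need no
separate treatment. The proof covers them, and it gives $u_1^*=0$ or
$u_2^*=0$ there, respectively.
\end{Rem}


\section{Conclusion}
\label{s4}

We obtained the existence and the characterization of optimal controls for
the heroin model of \cite{SSDT} from the single inequality \eqref{key}. No
smallness condition on the horizon, the weights or the initial population is
needed. The proof of Theorem~\ref{thm:ex} also shows that every minimizing
sequence has a subsequence converging in $L^1$ to an optimal control.

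A self-contained proof along the usual lines needs bounds on the states and
a first-variation computation, as ours does. It also needs four further
steps:
\begin{itemize}
\item[(i)] the weak sequential compactness of $U_{ad}$;
\item[(ii)] a passage to the limit in the state equations along weakly
convergent controls, normally through the Arzel\`a--Ascoli theorem;
\item[(iii)] the weak lower semicontinuity of the control cost;
\item[(iv)] a passage from an integral inequality over all variations to the
pointwise formula.
\end{itemize}
Of these steps, only the use of the Arzel\`a--Ascoli theorem remains here.
The rest is replaced by the uniform bound on the adjoint and the two
algebraic inequalities in Lemma~\ref{lem:key}. The first variation is taken
in just one direction, without a linearized state equation. In contrast with
\cite{Barbu,Coron}, Ekeland's principle is not needed to select a good
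minimizing sequence, because \eqref{key} holds for every admissible control.

The argument relies on the free terminal state, the smooth data, the convex
control set and the strict convexity of the Hamiltonian in the controls.
Versions of the model with terminal constraints, or with costs linear in the
controls, are not covered by it.


\end{document}
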